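\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}

\title{Exact Worst-Case Input Alphabet Sizes for the Capacity Region
of the Discrete Multiple-Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Watanabe and Kamoi showed that the sum capacity of an $N$-user discrete
memoryless multiple-access channel (MAC) with $m$ output symbols is
achieved with at most $m$ letters per user. This theorem is extended to
the whole capacity region, for finite alphabets without input costs, and
the extension is proved to be best possible. For all alphabet sizes and
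every weighted sum rate, an explicit recursion gives numbers of letters
that suffice for every channel. On a non-empty open set of channels, every
optimal input uses at least these numbers of letters, for all users at
once. For distinct positive weights and large enough input alphabets the
recursion is $\sigma_1=m$, $\sigma_{i+1}=\sigma_i^2-\sigma_i+1$. A binary
output thus gives Sylvester's sequence $2,3,7,43,1807,\ldots$. It is also
proved that time-sharing among sub-channels with at most $n$ letters per
user loses at most $\log(1+(m-1)/n)$ in total rate at any point of the
region. In the worst case over all channels and all numbers of users, this
bound is tight up to an absolute constant factor.
\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} capacity region of a discrete memoryless
multiple-access channel (MAC) is given by an optimization over independent
inputs. When the input alphabets are large and the output alphabet is
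small, one expects most input letters to be unnecessary. For the sum
capacity this is the main theorem of Watanabe and
Kamoi~\cite[Theorem~1]{WK}. If there are $m$ output symbols, the sum
capacity is achieved by an \emph{elementary} sub-MAC, that is, one in
which each user keeps at most $m$ letters. The sum capacity, however,
determines only one supporting hyperplane of the region. We ask how many
letters the others require.

In this paper we answer this question exactly, in the worst case over
channels with given finite alphabets and no input costs. Give user $k$ a
weight $\mu_k>0$, and let $f_k$ be the number of letters that this user
keeps. We call the sub-MAC \emph{$\mu$-elementary} if
\[
f_k\leq 1+(m-1)\prod_{l:\,\mu_l<\mu_k}f_l\qquad\mbox{for all }k.
\]
For equal weights the product is empty and the condition reads
$f_k\leq m$. Theorem~\ref{T:UPPER} states that the largest weighted sum
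rate of any MAC is achieved by a $\mu$-elementary sub-MAC.
Theorem~\ref{T:LOWER} is the converse. For any alphabet sizes and any
weights, there is a non-empty open set of channels on which the largest
$\mu$-elementary sizes are needed by all users simultaneously.

It follows that the elementary sub-MACs need not generate the capacity
region, even for two users and a binary output. The least number of
letters per user that always suffices is $m^2-m+1$ for two users, and it
grows doubly exponentially with the number $N$ of users. For a binary
output and $N=1,2,3,4,5$ it is $2,3,7,43,1807$.

Far fewer letters suffice if a small loss is allowed. By
Theorem~\ref{T:LOSS}, time-sharing among sub-MACs with at most $n$ letters
per user reaches every point of the region to within $\log(1+(m-1)/n)$,
summed over the users. The bound does not depend on $N$, and no bound
independent of $N$ is better by more than a constant factor. In
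particular, the elementary sub-MACs generate the whole region to within
one bit in total.

Most of the work lies in the converse. The weighted sum rate is not
concave in the input distributions jointly, and we have to control all of
its global maxima. We proceed in three steps. First we build a small
\emph{core} channel whose optimal inputs are identified by a divergence
identity. Next we connect the users to the core in such a way that every
letter has a separate task. Finally we perturb the channel so that users
of equal weight cannot take over one another's tasks.

The capacity region was found by Ahlswede~\cite{Ahlswede} and
Liao~\cite{Liao}. The sufficiency of $m$ letters for a single user is
classical~\cite[Section~4.5]{Gallager}. Watanabe~\cite{Watanabe} obtained
the corresponding reduction of the sum capacity for two users and a binary
output, before the general result of~\cite{WK}. The second theorem
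of~\cite{WK} asserts that the Kuhn-Tucker conditions are sufficient for an
elementary MAC. B\"uhler and Wunder~\cite{BW} gave a counterexample to that
assertion, and we make no use of it. Computing the sum capacity to high
precision is NP-hard in general~\cite{Leditzky}. The loss caused by
discarding input letters of a single-user channel is studied
in~\cite{Egger}.

For unequal weights, the closest work known to us is that of Rassouli,
Varasteh and G\"und\"uz~\cite[Theorem~1]{RVG}. They treat the two-user
Gaussian MAC with a one-bit quantizer and power constraints. For each value
of the time-sharing variable they bound the numbers of mass points by
$(3,5)$, $(3,3)$ or $(5,3)$, according to the slope of the boundary. The
dependence on the order of the weights is thus already present there.
Their numbers agree with the count behind Theorem~\ref{T:UPPER} when one
equation is added for the power, and our proof of that theorem is a direct
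extension of the argument in~\cite{Gallager,WK}. These earlier results
are upper bounds. Our main contributions are the matching converse for all
alphabet sizes and weights, and the two-sided estimate of the loss.

Section~\ref{S:DEF} contains the definitions. In Section~\ref{S:MAIN} we
prove Theorem~\ref{T:UPPER} and state the other two theorems.
Section~\ref{S:FEATURES} constructs the channel needed for
Theorem~\ref{T:LOWER}, and Section~\ref{S:BINARY} treats a binary-output
MAC needed for Theorem~\ref{T:LOSS}. Both proofs are completed in
Section~\ref{S:PROOF}. Section~\ref{S:CONC} closes the paper with some
remarks.

\section{Weighted Elementary MAC}\label{S:DEF}
This section fixes the notation. Logarithms are natural, $H$ denotes
entropy, and $D(\cdot\|\cdot)$ denotes divergence.

\emph{An $N$-user MAC of type $(n_1,\ldots,n_N;m)$} has input alphabets
$A_k=\{0,\ldots,n_k-1\}$ and output alphabet $B=\{0,\ldots,m-1\}$, where
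$n_k\geq1$ and $m\geq2$. Its channel matrix $P$ assigns a probability
vector $P(x)$ on $B$ to each $x\in A_1\times\cdots\times A_N$. The
matrices of a given type carry the Euclidean topology.

\emph{An input probability distribution} (IPD) is a product
$p=p_1\times\cdots\times p_N$. We write $X=(X_1,\ldots,X_N)$ for an input
with this distribution and $Y$ for the output. A distribution is
\emph{positive} if it has no zero entry.

\emph{A sub-MAC} $F=F_1\times\cdots\times F_N$ is the restriction of $P$
to non-empty sets $F_k\subseteq A_k$. Its type is
$(|F_1|,\ldots,|F_N|;m)$.

\emph{The capacity region} $G$, under the average error criterion, is the
closed convex hull of the vectors $R\geq0$ that satisfy, for some IPD,
\begin{equation}
\sum_{k\in T}R_k\leq I(X_T;Y|X_{T^c}),\quad T\subseteq\{1,\ldots,N\};
\label{EQ:REGION}
\end{equation}
see~\cite[Theorem~15.3.6]{CT}. The region of a sub-MAC is denoted by
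$G(F)$. A family of sub-MACs \emph{generates} $G$ if $G$ is the convex
hull of the union of their regions.

\emph{A weight vector} is any $\mu\in[0,\infty)^N$. Let
$\nu_1<\cdots<\nu_r$ be its distinct positive entries, and put $\nu_0=0$
and $\lambda_j=\nu_j-\nu_{j-1}>0$. The $j$th \emph{level} is the set
$K_j=\{k:\mu_k=\nu_j\}$; the set $K_0$ may be empty. Let $U_j$ be the
tuple of inputs of the users in $K_0\cup\cdots\cup K_j$, so that $U_r=X$.
Its alphabet is denoted by ${\cal U}_j$, and its value at the input $x$ by
$u_j(x)$. An empty tuple has one value.

\emph{The weighted mutual information} is
\begin{align}
I_\mu(p)&=\sum_{j=1}^r\nu_jI(X_{K_j};Y|U_{j-1})\label{EQ:I1}\\
&=\sum_{j=1}^r\lambda_jI(X;Y|U_{j-1})\label{EQ:I2}\\
&=\sum_{j=1}^r\lambda_jH(Y|U_{j-1})-\nu_rH(Y|X),\label{EQ:I3}
\end{align}
where the three forms agree by the chain rule. We use the standard formula
\begin{equation}
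C(\mu)\equiv\max_{R\in G}\mu\cdot R=\max_pI_\mu(p).\label{EQ:SUPPORT}
\end{equation}
To verify it, multiply (\ref{EQ:REGION}) for $T=K_j\cup\cdots\cup K_r$ by
$\lambda_j$ and sum over $j$. This gives $\mu\cdot R\leq I_\mu(p)$, and
successive decoding in order of non-decreasing weight gives equality. An
IPD that attains (\ref{EQ:SUPPORT}) is called \emph{$\mu$-optimal}.

\emph{A $\mu$-elementary type} is a type $(f_1,\ldots,f_N;m)$ such that
$f_k=1$ when $\mu_k=0$, and
\begin{equation}
f_k\leq1+(m-1)\prod_{l:\,\mu_l<\mu_k}f_l\quad\mbox{when }\mu_k>0.
\label{EQ:ELEM}
\end{equation}

\emph{The master sizes} $s_1,\ldots,s_N$ of a type $(n_1,\ldots,n_N;m)$
are defined level by level. Put $s_k=1$ when $\mu_k=0$, and otherwise
\begin{equation}
s_k=\min\Big\{n_k,\ 1+(m-1)\prod_{l:\,\mu_l<\mu_k}s_l\Big\}.
\label{EQ:MASTER}
\end{equation}
The type $(s_1,\ldots,s_N;m)$ is $\mu$-elementary. By induction on the
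level, any $\mu$-elementary type with $f_k\leq n_k$ for all $k$ has
$f_k\leq s_k$ for all $k$. For equal positive weights
$s_k=\min\{n_k,m\}$, which are the sizes of the master elementary MACs
of~\cite{WK}.

\emph{The loss with $n$ letters} is defined as follows. Let $G_n$ be the
convex hull of the union of the regions $G(F)$ with $|F_k|\leq n$ for all
$k$, and put
\[
\Delta_n(P)=\max_{R\in G}\ \min_{R'\in G_n}\ \sum_{k=1}^N
\max\{R_k-R_k',0\}.
\]
The sum equals the maximum of $\mu\cdot(R-R')$ over $\mu\in[0,1]^N$. The
minimax theorem and (\ref{EQ:SUPPORT}) therefore give
\begin{equation}
\Delta_n(P)=\max_{\mu\in[0,1]^N}\,[\,C(\mu)-C_n(\mu)\,],\label{EQ:DUAL}
\end{equation}
where $C_n(\mu)$ is the maximum of $I_\mu(p)$ subject to
$|\supp p_k|\leq n$ for all $k$.

\section{Main Results}\label{S:MAIN}
We begin with the sufficiency of the master sizes. The case
$\mu=(1,\ldots,1)$ is~\cite[Theorem~1]{WK}.

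\begin{theorem}\label{T:UPPER}
For every MAC of type $(n_1,\ldots,n_N;m)$ and every weight vector $\mu$,
there is a $\mu$-optimal IPD with
\[
|\supp p_k|\leq s_k,\qquad k=1,\ldots,N.
\]
\end{theorem}

\begin{IEEEproof}
Take a $\mu$-optimal IPD for which the sum of the numbers
$f_k=|\supp p_k|$ is least. It is enough to show that
$(f_1,\ldots,f_N;m)$ is $\mu$-elementary. Suppose that the condition fails
for a user $k\in K_j$.

Consider real vectors $h$ supported on $\supp p_k$ with $\sum_ah(a)=0$. If
$j\geq1$, require also
\begin{equation}
\sum_ah(a)\Pr(Y=y|U_{j-1}=u,X_k=a)=0\label{EQ:KERNEL}
\end{equation}
for $y=1,\ldots,m-1$ and for each of the $\prod_{\mu_l<\mu_k}f_l$ values
$u$ of positive probability. There are fewer than $f_k$ equations, so a
solution $h\neq0$ exists. When $j\geq1$, equation (\ref{EQ:KERNEL}) then
holds for $y=0$ as well.

Replace $p_k$ by $p_k+\theta h$. For $i<j$ the joint distribution of
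$(U_i,Y)$ does not change. For $i\geq j$ the input $X_k$ is a component of
$U_i$, so $H(Y|U_i)$ is affine in $\theta$. By (\ref{EQ:I3}), $I_\mu$ is
affine in $\theta$. It has a maximum at the interior point $\theta=0$ and
is therefore constant. Increasing $\theta$ until an entry vanishes gives a
$\mu$-optimal IPD with smaller support, a contradiction.
\end{IEEEproof}

The second theorem shows that no master size can be lowered, even if all
the other users keep their full alphabets. It is proved in
Sections~\ref{S:FEATURES} and~\ref{S:PROOF}.

\begin{theorem}\label{T:LOWER}
For every type $(n_1,\ldots,n_N;m)$ and every weight vector $\mu$, there
is a non-empty open set of MACs of this type for which every $\mu$-optimal
IPD satisfies
\[
|\supp p_k|\geq s_k,\qquad k=1,\ldots,N.
\]
\end{theorem}

To apply the two theorems to the whole region, define
\[
\sigma_1=m,\qquad\sigma_{i+1}=\sigma_i^2-\sigma_i+1.
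\]
Induction gives
\begin{equation}
\sigma_i=1+(m-1)\sigma_1\cdots\sigma_{i-1}.\label{EQ:SYL}
\end{equation}
Since $\sigma_{i+1}-\frac12=(\sigma_i-\frac12)^2+\frac14$ and
$\sigma_{i+1}\leq\sigma_i^2$, we have
$(m-\frac12)^{2^{i-1}}<\sigma_i\leq m^{2^{i-1}}$. For $m=2$ this is
Sylvester's sequence.

\begin{corollary}\label{C:REGION}
Consider MACs of type $(n_1,\ldots,n_N;m)$.
\begin{enumerate}
\item The region $G$ is always generated by the sub-MACs whose alphabet
sizes, in some order of the users, are at most $\sigma_1,\ldots,\sigma_N$.
\item Let $n_k\geq\sigma_k$ for all $k$. On a non-empty open set of
channels, every family that generates $G$ contains a sub-MAC with
$|F_k|\geq\sigma_k$ for all $k$.
\end{enumerate}
In particular, $\sigma_N$ is the least $n$ such that $G_n=G$ for all
$N$-user MACs with $m$ output symbols.
\end{corollary}

\begin{IEEEproof}
Given $\mu$, order the users by non-decreasing weight. By
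(\ref{EQ:MASTER}), (\ref{EQ:SYL}) and induction, the $i$th user has master
size at most $\sigma_i$. By Theorem~\ref{T:UPPER}, the maximum of
$\mu\cdot R$ over the convex hull of the regions in 1) equals $C(\mu)$,
for every $\mu\geq0$. This hull and $G$ are compact convex subsets of the
non-negative orthant, and both are closed under decreasing coordinates
within the orthant. Hence they coincide.

For 2), take $\mu=(1,2,\ldots,N)$, so that $s_k=\sigma_k$. Some member of
a generating family attains $C(\mu)$, and so contains the support of a
$\mu$-optimal IPD. Now apply Theorem~\ref{T:LOWER}.
\end{IEEEproof}

For example, the elementary sub-MACs fail to generate $G$ on a non-empty
open set of channels of type $(2,3;2)$. The third theorem measures how
large such a failure can be. It is proved in Sections~\ref{S:BINARY}
and~\ref{S:PROOF}.

\begin{theorem}\label{T:LOSS}
Let $\Delta(m,n)$ be the supremum of $\Delta_n(P)$ over all MACs with $m$
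output symbols, any number of users and any finite input alphabets. There
is an absolute constant $\kappa>0$ such that, for all $m\geq2$ and
$n\geq1$,
\[
\kappa\log\Big(1+\frac{m-1}{n}\Big)\leq\Delta(m,n)\leq
\log\Big(1+\frac{m-1}{n}\Big).
\]
\end{theorem}

For $n=m$ the upper bound is $\log(2-1/m)$, which is less than one bit.
The lower bound cannot hold for all $n$ with $N$ fixed, since the loss
vanishes once $n\geq\sigma_N$.

\section{Features of an Extremal MAC}\label{S:FEATURES}
Throughout this section all weights are positive, all $n_k\geq2$, and the
type $(n_1,\ldots,n_N;m)$ is $\mu$-elementary. We construct a channel
$P^0$ of this type and a positive IPD $p^*$.

Part \emph{A} gives \emph{a divergence identity}, which replaces the
Kuhn-Tucker conditions as our test of global optimality. Part \emph{B}
constructs \emph{the core channel}, which has one input for each level.
Part \emph{C} describes \emph{the assignment of letters} to the inputs of
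the core, and defines $P^0$ and $p^*$. Part \emph{D} gives
\emph{a separating function}, which singles out $p^*$ among the
$\mu$-optimal IPDs of $P^0$.

Gradients and boundaries are taken within the affine hull of the
probability simplex, and $e_a$ denotes the point mass at $a$.

\subsection{A Divergence Identity}
For a channel $P$, an IPD $p$ and $u\in{\cal U}_j$, let $P_j(u)$ be the
output distribution when $U_j$ is set to $u$ and the other users follow
$p$. It is defined even if $u$ has probability zero, and it is continuous
in $(p,P)$. Fix positive reference distributions $Q_j(u)$ on $B$, for
$u\in{\cal U}_j$ and $0\leq j<r$. Put
\begin{align*}
\Gamma_x(v)&=\sum_{j=1}^r\lambda_jD\big(v\|Q_{j-1}(u_{j-1}(x))\big),\\
\Psi(p,P)&=\sum_{j=1}^r\lambda_j\E_p
D\big(P_{j-1}(U_{j-1})\|Q_{j-1}(U_{j-1})\big).
\end{align*}
The function $\Psi$ is non-negative and continuous. The following is a
weighted form of a well-known identity~\cite{Topsoe}.

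\begin{proposition}\label{P:IDENTITY}
For every $P$ and $p$,
\[
I_\mu(p)=\E_p\Gamma_X(P(X))-\Psi(p,P).
\]
\end{proposition}

\begin{IEEEproof}
Splitting the logarithm at $P_j(U_j)$ gives
\begin{align*}
&\E_pD(P(X)\|Q_j(U_j))\\
&\qquad=I(X;Y|U_j)+\E_pD(P_j(U_j)\|Q_j(U_j)).
\end{align*}
Multiply by $\lambda_{j+1}$, sum over $0\leq j<r$, and use (\ref{EQ:I2}).
\end{IEEEproof}

We shall make $\Gamma_x(P(x))$ independent of $x$, with $\Psi$ vanishing
at some IPD. The $\mu$-optimal IPDs are then exactly the zeros of $\Psi$.

\subsection{The Core Channel}
Let $\ell=\max_{k\in K_1}n_k$. By (\ref{EQ:ELEM}), $2\leq\ell\leq m$. Put
$Z_1=\{0,\ldots,\ell-1\}$, and $Z_j=\{0,\ldots,m-1\}$ for $2\leq j\leq r$.
A \emph{word of length $j$} is an element of $Z_1\times\cdots\times Z_j$.
The prefix of length $i$ of a word $w$ is written $w^i$, and the empty
word is $\emptyset$. The letter $z$ always denotes a word of length $r$.

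A core channel assigns a positive distribution $V(z)$ on $B$ to each $z$.
Given distributions $\pi_j$ on $Z_j$, define for $0\leq j\leq r$
\[
\bar V(z^j)=\sum_{z_{j+1},\ldots,z_r}\pi_{j+1}(z_{j+1})\cdots\pi_r(z_r)
V(z),
\]
and put
\[
\Theta_z(v)=\sum_{j=1}^r\lambda_jD(v\|\bar V(z^{j-1})).
\]

\begin{proposition}\label{P:CORE}
For all $(\pi_2,\ldots,\pi_r)$ close enough to $(e_0,\ldots,e_0)$, there
are a distribution $\pi_1$, a core channel $V$ and a number $\gamma$ with
the following properties.
\begin{enumerate}
\item $\Theta_z(V(z))=\gamma$ for every $z$.
\item The gradient of $\Theta_z$ at $V(z)$ is non-zero for every $z$.
\item For $1\leq j\leq r$ and every word $w$ of length $j-1$, the vectors
$\bar V(w,c)$, $c\in Z_j$, are affinely independent.
\end{enumerate}
Moreover, $\pi_1$ can be chosen so that it tends to the uniform
distribution as $(\pi_2,\ldots,\pi_r)\to(e_0,\ldots,e_0)$. For $r=1$ it
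can be taken uniform.
\end{proposition}

\begin{IEEEproof}
We first solve the case $\pi_2=\cdots=\pi_r=e_0$ by constructing a tree of
distributions $q(w)$. Let $q(\emptyset)$ be uniform on $B$, and for a
small $\varepsilon>0$ let
\[
q(a)=q(\emptyset)+\varepsilon\Big(e_a-\frac1\ell\sum_{b\in Z_1}e_b\Big),
\qquad a\in Z_1.
\]
These vectors are affinely independent and have mean $q(\emptyset)$. By
symmetry, $\gamma_0=\lambda_1D(q(a)\|q(\emptyset))>0$ does not depend on
$a$. Choose $\varepsilon$ so small that
$\gamma_0<\lambda_1\log(m/(m-1))$. Then
\begin{equation}
\lambda_1D(v\|q(\emptyset))\leq\gamma_0\ \Longrightarrow\ v
\mbox{ is positive}.\label{EQ:POS}
\end{equation}

For a word $w$ of length $j<r$ whose prefixes have been treated, put
\[
\Phi_w(v)=\sum_{i=0}^{j}\lambda_{i+1}D(v\|q(w^i)).
\]
We maintain two properties. The first is that $\min\Phi_w<\gamma_0$. The
second is that the $q(w,c)$, $c\in Z_{j+1}$, are affinely independent
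points of the level set $\{\Phi_w=\gamma_0\}$. Both hold for
$w=\emptyset$. By (\ref{EQ:POS}) the level set consists of positive
vectors. Since $\Phi_w$ is convex, the first property implies that its
gradient vanishes nowhere on this set.

Let $w'=(w,c)$ have length $j+1<r$. The function
\[
\Phi_{w'}=\Phi_w+\lambda_{j+2}D(\cdot\|q(w'))
\]
has the same value $\gamma_0$ and the same non-zero gradient at $q(w')$ as
$\Phi_w$. Hence $\min\Phi_{w'}<\gamma_0$. By (\ref{EQ:POS}), the set
$\{\Phi_{w'}\leq\gamma_0\}$ is a compact convex body of dimension $m-1$ in
the interior of the simplex, and its boundary is $\{\Phi_{w'}=\gamma_0\}$.
The body is the convex hull of its boundary. So we may put $q(w',0)=q(w')$
and complete this point to $m$ affinely independent boundary points
$q(w',0),\ldots,q(w',m-1)$. This continues the construction.

Now take $V(z)=q(z)$, $\pi_1$ uniform, $\pi_j=e_0$ for $j\geq2$, and
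$\gamma=\gamma_0$. Then $\bar V(w)=q(w)$ for every word $w$, and
$\Theta_z=\Phi_{z^{r-1}}$. Thus 1)--3) hold, which settles the case $r=1$.

For $r\geq2$ we move away from this solution by the implicit function
theorem. Define the \emph{depth} of $z$ as the largest $d\geq2$ with
$z_d\neq0$, or as $1$ if there is none. For $z$ of depth $1$, keep
$V(z)=q(z)$. For $z$ of depth $d\geq2$, put
\[
V(z)=q(z)+\theta_zh_z,
\]
where $h_z$ is a zero-sum vector along which $\Phi_{z^{d-1}}$ has
derivative $1$ at $q(z)=q(z^d)$. Regard 1) as a system of equations in
the unknowns $\pi_1$, $\gamma$ and $(\theta_z)$, with parameters
$\pi_2,\ldots,\pi_r$. There are $\ell$ words of depth $1$, and
$(\pi_1,\gamma)$ has $\ell$ degrees of freedom, so the system is square.
It is smooth near the solution just found, even when the parameters range
over the affine hulls of their simplices, because all arguments of the
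divergences stay positive.

To compute the Jacobian in the unknowns, set $\pi_j=e_0$ for $j\geq2$.
Then $\bar V(\emptyset)=\sum_a\pi_1(a)q(a)$, and
$\bar V(z^j)=V(z^j,0,\ldots,0)$ for $j\geq1$. If $z$ has depth $d$, then
$\bar V(z^j)=V(z)$ for $j\geq d$, so its equation becomes
\[
\sum_{j=1}^{d}\lambda_jD(V(z)\|\bar V(z^{j-1}))-\gamma=0.
\]
For $d\geq2$ this involves only $\pi_1$, $\gamma$, $\theta_z$ and unknowns
$\theta_{z'}$ of smaller depth. Its derivative in $\theta_z$ at the
solution is $1$. For $d=1$ it involves only $\pi_1$ and $\gamma$. The
Jacobian is therefore block triangular, and it remains to check the block
of depth $1$.

Let $(\dot\pi,\dot\gamma)$, with $\sum_a\dot\pi(a)=0$, lie in the kernel
of this block, and put $\xi=\sum_a\dot\pi(a)q(a)$. Then
\[
-\lambda_1m\langle q(a),\xi\rangle-\dot\gamma=0,\qquad a\in Z_1.
\]
Multiplying by $\dot\pi(a)$ and summing gives $\xi=0$. Affine independence
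gives $\dot\pi=0$, and then $\dot\gamma=0$.

The Jacobian is thus invertible, and 1) has a solution that depends
continuously on the parameters. Properties 2) and 3) persist by
continuity.
\end{IEEEproof}

\subsection{Assignment of Letters}
Let $k\in K_j$. Condition (\ref{EQ:ELEM}) says that
\[
n_k-1\leq(m-1)|{\cal U}_{j-1}|.
\]
Hence we can give each non-zero letter $a\in A_k$ a \emph{label}
$c_k(a)\in\{1,\ldots,m-1\}$, with no label used more than
$|{\cal U}_{j-1}|$ times. For $j=1$ we take $c_k(a)=a$. For each label
that user $k$ uses, partition ${\cal U}_{j-1}$ into non-empty sets
$S_k(a)$, one for each letter $a$ with that label. Define
\[
\phi_k(u,a)=\begin{cases}
c_k(a),&a\neq0\mbox{ and }u\in S_k(a),\\
0,&\mbox{otherwise}.
\end{cases}
\]
For every $u$, each label of user $k$ is thus produced by exactly one of
that user's letters. The inputs of the core are
\begin{equation}
z_j(x)=\max_{k\in K_j}\phi_k(u_{j-1}(x),x_k)\in Z_j.\label{EQ:MAX}
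\end{equation}
The prefix $z^j(x)$ depends only on $u=u_j(x)$, and we also write it as
$z^j(u)$.

For an IPD $p$, a user $k\in K_j$, $u\in{\cal U}_{j-1}$ and $c\in Z_j$,
put
\[
t_k(u,c)=\sum_{a:\,\phi_k(u,a)\leq c}p_k(a).
\]
When $U_{j-1}$ is set to $u$, independence shows that $z_j(X)$ has the
cumulative distribution function
\begin{equation}
c\mapsto\prod_{k\in K_j}t_k(u,c).\label{EQ:CDF}
\end{equation}
Also, for $a\neq0$ and $u\in S_k(a)$,
\begin{equation}
p_k(a)=t_k(u,c_k(a))-t_k(u,c_k(a)-1).\label{EQ:RECOVER}
\end{equation}

We now choose $p^*$. Fix a user $k_1\in K_1$ with $n_{k_1}=\ell$, and a
small $\delta>0$. For $k\neq k_1$, let $p_k^*$ give mass $\delta$ to each
non-zero letter and the remaining mass to $0$. The resulting $t_k(u,c)$
does not depend on $u$, and equals
\[
t_k^*(c)=1-\delta\cdot\#\{\mbox{labels of user $k$ greater than $c$}\}.
\]
For $j\geq2$, let $\pi_j$ have the cumulative distribution function
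$\prod_{k\in K_j}t_k^*(c)$. As $\delta\to0$ we have $\pi_j\to e_0$, so
Proposition~\ref{P:CORE} supplies $\pi_1$, $V$ and $\gamma$. For the
remaining user put
\[
t_{k_1}^*(c)=\frac{\pi_1(0)+\cdots+\pi_1(c)}
{\prod_{k\in K_1\setminus\{k_1\}}t_k^*(c)},\qquad c\in Z_1.
\]
This equals $1$ at $c=\ell-1$, and it tends to $(c+1)/\ell$ as
$\delta\to0$. For small $\delta$ it is therefore the cumulative
distribution function of a positive distribution $p_{k_1}^*$. Fix $\delta$
so small that all these choices are valid and $p^*$ is positive. Define
\[
P^0(x)=V(z(x)),\qquad Q_j(u)=\bar V(z^j(u)).
\]
With these reference distributions, $\Gamma_x=\Theta_{z(x)}$.

\begin{proposition}\label{P:BASE}
For every $x$ we have $\Gamma_x(P^0(x))=\gamma$, and the gradient of
$\Gamma_x$ at $P^0(x)$ is non-zero. Under $p^*$ we have $P^0_j(u)=Q_j(u)$
for all $j$ and $u$.
\end{proposition}

\begin{IEEEproof}
The first sentence restates 1) and 2) of Proposition~\ref{P:CORE}. The
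last claim holds for $j=r$ by definition. By (\ref{EQ:CDF}), under $p^*$
the variable $z_j(X)$ has distribution $\pi_j$ given any value $u$ of
$U_{j-1}$. If the claim holds for $j$, then
\[
P^0_{j-1}(u)=\sum_{c\in Z_j}\pi_j(c)\bar V(z^{j-1}(u),c)=Q_{j-1}(u).
\]
Backward induction completes the proof.
\end{IEEEproof}

\subsection{A Separating Function}
By Propositions~\ref{P:IDENTITY} and~\ref{P:BASE}, $p^*$ is $\mu$-optimal
for $P^0$. It need not be the only optimal IPD, because the core sees the
users of a level only through the product (\ref{EQ:CDF}). To break these
ties, define
\[
\rho(x)=\sum_{j=1}^r\sum_{c\in Z_j}\sum_{k\in K_j}
\left(1-\frac{{\bf1}\{\phi_k(u_{j-1}(x),x_k)\leq c\}}{t_k^*(c)}\right).
\]
All denominators are positive, and $\E_{p^*}\rho(X)=0$.

\begin{proposition}\label{P:SEP}
If an IPD $p$ satisfies $\Psi(p,P^0)=0$ and $\E_p\rho(X)\geq0$, then
$p=p^*$.
\end{proposition}

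\begin{IEEEproof}
All probabilities refer to $p$. Since $\Psi(p,P^0)=0$, we have
$P^0_j(u)=Q_j(u)$ whenever $j<r$ and $u$ has positive probability. For
$j=r$ this holds by definition. So, for $u\in{\cal U}_{j-1}$ of positive
probability and $w=z^{j-1}(u)$,
\[
\bar V(w)=\sum_{c\in Z_j}\Pr(z_j(X)=c\,|\,U_{j-1}=u)\,\bar V(w,c).
\]
The same equation holds with the coefficients $\pi_j(c)$. By 3) of
Proposition~\ref{P:CORE}, the two sets of coefficients agree. By
(\ref{EQ:CDF}),
\[
\prod_{k\in K_j}\frac{t_k(u,c)}{t_k^*(c)}=1,\qquad c\in Z_j.
\]
The inequality of arithmetic and geometric means now gives
\begin{equation}
\sum_{k\in K_j}\left(1-\frac{t_k(u,c)}{t_k^*(c)}\right)\leq0,
\label{EQ:AMGM}
\end{equation}
with equality only if $t_k(u,c)=t_k^*(c)$ for all $k\in K_j$.

The number $\E_p\rho(X)$ is the sum over $j$, $c$ and $u$ of the left side
of (\ref{EQ:AMGM}) multiplied by $\Pr(U_{j-1}=u)$. It is non-negative by
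assumption. Hence equality holds in (\ref{EQ:AMGM}) whenever $u$ has
positive probability.

We finish by induction on $j$. Suppose that $p_k=p_k^*$ on all levels
below $j$, which is vacuous for $j=1$. Since $p^*$ is positive, every
$u\in{\cal U}_{j-1}$ has positive probability. Thus $t_k(u,c)=t_k^*(c)$
for all $k\in K_j$, $u$ and $c$. By (\ref{EQ:RECOVER}), $p_k=p_k^*$ on
level $j$.
\end{IEEEproof}

\section{Binary-output MAC}\label{S:BINARY}
The preceding construction gives no useful estimate of the loss. In this
section we construct a second channel, for which the loss can be bounded
from below.

Let the output take the values $\pm1$. If its mean is $v$, its entropy is
$\log2-\beta(v)$, where
\[
\beta(v)=\sum_{i\geq1}\frac{v^{2i}}{2i(2i-1)}.
\]
The coefficients sum to $\log2$, so
\begin{equation}
v^2/2\leq\beta(v)\leq v^2/2+v^4,\qquad|v|\leq1.\label{EQ:BETA}
\end{equation}
Since $\beta'(1/2)\neq0$, the implicit function theorem gives $t_0>0$ and
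a smooth function $\psi:[-t_0,t_0]\to(0,1)$ with
\begin{equation}
\psi(0)=\tfrac12,\qquad\beta(\psi(t))=\beta(\tfrac12)+t\psi(t)-t^2.
\label{EQ:PSI}
\end{equation}
Let $L\geq1$ be a Lipschitz constant of $\psi$. Fix $\alpha\in(0,t_0]$
with $L\alpha\leq1/64$. The number $\alpha$ is an absolute constant.

The channel $W_g$ has $g+1$ users. Users $1,\ldots,g$ send signs
$x_1,\ldots,x_g\in\{\pm1\}$, with mean $S=(x_1+\cdots+x_g)/g$. The last
user sends an index $i\in\{1,\ldots,g\}$. The mean of the output is
\[
v=x_i\,\psi(\alpha Sx_i).
\]
We use the weight vector $\mu=(1-2\alpha,\ldots,1-2\alpha,1)$, and we
write $C^*$ for the value $C(\mu)$ of $W_g$.

\begin{lemma}\label{L:BINARY}
Let $g\geq384$. Every IPD of $W_g$ with $|\supp p_{g+1}|\leq g/2$
satisfies
\[
I_\mu(p)\leq C^*-\frac{\alpha}{16g}.
\]
\end{lemma}

\begin{IEEEproof}
Put
\[
\zeta=\E[Y|X_1,\ldots,X_g]=\sum_{i=1}^gp_{g+1}(i)X_i\psi(\alpha SX_i).
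\]
Since $\beta$ is even, (\ref{EQ:PSI}) gives
$\beta(v)=\beta(\frac12)+\alpha Sv-\alpha^2S^2$. Write
$J(p)=I_\mu(p)-\beta(\frac12)$. By (\ref{EQ:I3}),
\begin{equation}
J(p)=\E[\alpha S\zeta-\alpha^2S^2-2\alpha\beta(\zeta)]
-(1-2\alpha)\beta(\E\zeta).\label{EQ:J}
\end{equation}

First let all inputs be uniform. Reversing all signs reverses $\zeta$, so
$\E\zeta=0$. The Lipschitz bound gives $|\zeta-S/2|\leq|S|/64$, and in
particular $|\zeta|\leq|S|$. Also $\E S^2=1/g$ and $\E S^4\leq3/g^2$. By
(\ref{EQ:BETA}) and (\ref{EQ:J}),
\begin{align}
J(p)&\geq\alpha\E\big[S^2/4-(\zeta-S/2)^2-\alpha S^2-2\zeta^4\big]
\nonumber\\
&\geq\frac\alpha g\Big(\frac14-\frac1{64}-\frac1{64}-\frac6g\Big)
\geq\frac{13\alpha}{64g}.\label{EQ:GOOD}
\end{align}

Next let $p$ be any IPD with $|\supp p_{g+1}|\leq g/2$. Use
$\beta(v)\geq v^2/2$ in (\ref{EQ:J}), and separate the means from the
fluctuations:
\begin{align*}
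J(p)\leq{}&\big[\alpha\,\E S\,\E\zeta-\alpha^2(\E S)^2
-\tfrac12(\E\zeta)^2\big]\\
&+\alpha\Cov(S,\zeta)-\alpha^2\Var S-\alpha\Var\zeta.
\end{align*}
The bracket is at most zero. Dropping it and the term $-\alpha^2\Var S$,
we obtain
\begin{equation}
J(p)\leq\alpha\big[\tfrac14\Var S-\Var(\zeta-S/2)\big].\label{EQ:VAR}
\end{equation}

Suppose that $p_{g+1}(i)=0$. Changing $X_i$ from $-1$ to $1$, with the
other signs fixed, raises $S/2$ by $1/g$. It changes $\zeta$ by at most
$2L\alpha/g\leq1/(32g)$. So it lowers $\zeta-S/2$ by at least $31/(32g)$,
and therefore
\begin{align*}
\Var\E[\zeta-S/2\,|X_i]&\geq\Big(\frac{31}{64g}\Big)^2\Var X_i\\
&\geq\Big(\frac14-\frac1{64}\Big)\frac{\Var X_i}{g^2}.
\end{align*}
For a function of independent variables, the centered conditional
expectations given the single variables are projections onto mutually
orthogonal subspaces. Hence $\Var(\zeta-S/2)$ is at least the sum of these
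bounds over all $i$ with $p_{g+1}(i)=0$. Now
$\Var S=g^{-2}\sum_i\Var X_i$ and $\Var X_i\leq1$, so (\ref{EQ:VAR}) gives
\[
J(p)\leq\frac\alpha{g^2}\Big(\frac14\cdot\frac g2+\frac g{64}\Big)
=\frac{9\alpha}{64g}.
\]
Comparison with (\ref{EQ:GOOD}) proves the lemma.
\end{IEEEproof}

\section{Proofs of Theorems~\ref{T:LOWER} and~\ref{T:LOSS}}\label{S:PROOF}

\subsection{Proof of Theorem~\ref{T:LOWER}}
We have to find a non-empty open set of channels on which every
$\mu$-optimal IPD has $|\supp p_k|\geq s_k$ for all $k$.

\begin{IEEEproof}
First assume the hypotheses of Section~\ref{S:FEATURES}, so that
$s_k=n_k$. By Proposition~\ref{P:BASE}, for each $x$ there is a zero-sum
vector $h(x)$ along which $\Gamma_x$ has derivative $1$ at $P^0(x)$. For
small $\eta>0$,
\[
P^\eta(x)=P^0(x)+\eta\rho(x)h(x)
\]
is a channel, and $\Gamma_x(P^\eta(x))=\gamma+\eta\rho(x)+O(\eta^2)$. Keep
the reference distributions $Q_j$ unchanged. For this channel,
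Proposition~\ref{P:IDENTITY} gives
\[
I_\mu(p)=\gamma+\eta\E_p\rho(X)-\Psi(p,P^\eta)+O(\eta^2),
\]
uniformly in $p$. Under $p^*$, each $P^\eta_j(u)$ differs from the
positive distribution $Q_j(u)$ by $O(\eta)$. Thus
$\Psi(p^*,P^\eta)=O(\eta^2)$ and $I_\mu(p^*)=\gamma+O(\eta^2)$. Every
$\mu$-optimal IPD $p^\eta$ of $P^\eta$ therefore satisfies
\begin{equation}
0\leq\Psi(p^\eta,P^\eta)\leq\eta\E_{p^\eta}\rho(X)+O(\eta^2).
\label{EQ:SELECT}
\end{equation}

Suppose that, along a sequence $\eta\downarrow0$, there are $\mu$-optimal
IPDs $p^\eta$ that are not positive. A subsequence converges to an IPD $p$
that is not positive. Passing to the limit in (\ref{EQ:SELECT}) gives
$\Psi(p,P^0)=0$. Dividing by $\eta$ before passing to the limit gives
$\E_p\rho(X)\geq0$. By Proposition~\ref{P:SEP}, $p=p^*$, a contradiction.
Hence, for small $\eta>0$, all $\mu$-optimal IPDs of $P^\eta$ are
positive.

Now let the type and the weights be arbitrary. If all $s_k=1$, there is
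nothing to prove. Otherwise delete the users with $s_k=1$, among whom are
all users of weight zero. The remaining master sizes form a type that
satisfies the hypotheses of Section~\ref{S:FEATURES} for the remaining
weights. Let $\tilde P$ be a channel of that type whose optimal IPDs are
all positive.

For each remaining user choose a surjection of $A_k$ onto
$\{0,\ldots,s_k-1\}$. Let $P$ be the channel that ignores the deleted
users and applies these maps, followed by $\tilde P$. By (\ref{EQ:I1}), the
weighted mutual information of an IPD of $P$ equals that of its image for
$\tilde P$. Every IPD of $\tilde P$ is such an image. So the image of a
$\mu$-optimal IPD $p$ is optimal, hence positive, and
$|\supp p_k|\geq s_k$ for all $k$.

Finally, the IPDs with $|\supp p_k|<s_k$ for some $k$ form a compact set.
For the channel $P$, the maximum of $I_\mu$ on this set is strictly less
than $C(\mu)$. Both quantities are continuous in the channel matrix, so
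the strict inequality holds on a neighborhood of $P$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{T:LOSS}}
We have to bound $\Delta(m,n)$ on both sides by multiples of
$\log(1+(m-1)/n)$. The upper bound combines three known devices: sampling
to obtain small supports, as in~\cite{LY}; Hoeffding's representation of a
multi-sample average~\cite[Section~5]{Hoeffding}; and the chi-square
estimate of the bias of the empirical entropy~\cite{Paninski}. We give the
argument in full.

\begin{IEEEproof}
Let $\mu\in[0,1]^N$ and let $p$ be $\mu$-optimal. For each user $k$ draw
$n$ letters $\omega_{k,i}$, $i\in\mathbb Z/n\mathbb Z$, from $p_k$, all
draws being independent. Let $\hat p_k$ be their empirical distribution,
and let $\hat p=\hat p_1\times\cdots\times\hat p_N$. Each $\hat p_k$ uses
at most $n$ letters. Below, $\E$ is the expectation over the draws. Since
$\E\hat p(x)=p(x)$,
\begin{equation}
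\E H_{\hat p}(Y|X)=H_p(Y|X).\label{EQ:NOISE}
\end{equation}

Fix $0\leq j<r$ and $u\in{\cal U}_j$, and let
$T=K_{j+1}\cup\cdots\cup K_r$. Let $q$ and $\hat q$ be the output
distributions when $U_j$ is set to $u$ and the users in $T$ follow $p$ and
$\hat p$, respectively. For $d\in(\mathbb Z/n\mathbb Z)^T$ put
\[
q_d=\frac1n\sum_{i\in\mathbb Z/n\mathbb Z}
P\big(u,(\omega_{k,i+d_k})_{k\in T}\big).
\]
The average of $q_d$ over all $d$ is $\hat q$. For fixed $d$, the $n$
summands use disjoint draws, so they are independent probability vectors
with mean $q$. Thus $\Var q_d(y)\leq q(y)(1-q(y))/n$. Two applications of
Jensen's inequality give
\begin{align*}
H(q)-\E H(q_d)&=\E D(q_d\|q)\\
&\leq\log\sum_{y:\,q(y)>0}\frac{\E\,q_d(y)^2}{q(y)}\\
&\leq\log\Big(1+\frac{m-1}n\Big).
\end{align*}
By the concavity of entropy, the same bound holds for
$H(q)-\E H(\hat q)$. The probability of $u$ under $\hat p$ depends only on
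the draws of the users outside $T$, so it is independent of $\hat q$.
Summing over $u$ gives
\[
\E H_{\hat p}(Y|U_j)\geq H_p(Y|U_j)-\log\Big(1+\frac{m-1}n\Big).
\]
Since $\sum_j\lambda_j=\nu_r\leq1$, it follows from (\ref{EQ:I3}) and
(\ref{EQ:NOISE}) that
\[
C_n(\mu)\geq\E I_\mu(\hat p)\geq C(\mu)-\log\Big(1+\frac{m-1}n\Big).
\]
By (\ref{EQ:DUAL}), this proves the upper bound.

For the lower bound we distinguish two cases. If $n<m/2$, take the
noiseless single-user channel with $m$ letters. Its loss is $\log(m/n)$.
This is at least $\frac12\log(1+m/n)$, because $t^2\geq1+t$ for $t\geq2$.

If $n\geq m/2$, put
\[
M=\lfloor m/2\rfloor,\qquad g=\max\{384,\lceil4n/M\rceil\}.
\]
Since $M\geq m/3$, we have $g\leq768n/m$. Enlarge $W_g$ so that the last
user sends a pair $(b,i)$, with $b\in\{1,\ldots,M\}$. The receiver
observes $b$ together with the output of $W_g$. This requires $2M\leq m$
output symbols; for odd $m$ one symbol is left unused. Take the weights of
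Section~\ref{S:BINARY}, and let $\tau$ be the distribution of $b$. By
(\ref{EQ:I3}), the weighted mutual information is
\[
H(\tau)+\sum_b\tau(b)I_b,
\]
where $I_b$ is that of $W_g$ when the last user follows the conditional
distribution of $i$ given $b$. Its maximum is $\log M+C^*$.

Suppose that the last user has at most $n$ letters. Then at most
$2n/g\leq M/2$ values of $b$ occur with more than $g/2$ indices. Put
$a_b=C^*$ for these values and $a_b=C^*-\theta$ for all the others, where
$\theta=\alpha/(16g)$. By Lemma~\ref{L:BINARY}, $I_b\leq a_b$ whenever
$\tau(b)>0$. The weighted mutual information is therefore at most
\begin{align*}
\log\sum_be^{a_b}&\leq\log M+C^*+\log\frac{1+e^{-\theta}}2\\
&\leq\log M+C^*-\theta/4.
\end{align*}
The last step uses $\log t\leq t-1$, and $1-e^{-\theta}\geq\theta/2$ for
$0\leq\theta\leq1$. By (\ref{EQ:DUAL}),
\[
\Delta(m,n)\geq\frac\alpha{64g}\geq\frac\alpha{64\cdot768}\cdot\frac mn.
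\]
Since $m/n\geq\log(1+(m-1)/n)$, the constant $\kappa=\alpha/(64\cdot768)$
works in both cases.
\end{IEEEproof}

\section{Conclusions}\label{S:CONC}
The reduction to elementary sub-MACs in~\cite{WK} is the equal-weight case
of a reduction that holds for every weighted sum rate. A user needs at
most one letter plus $m-1$ further letters for each input combination used
by the users of smaller weight. We have proved that this count, truncated
at the available alphabet sizes, is exact in the worst case for every type
and every weight vector. It is attained by all users at once, on a
non-empty open set of channels.

For the whole capacity region the worst-case number of letters per user is
$\sigma_N$, which is doubly exponential in $N$. If a small total loss
$\varepsilon$ is allowed, then on the order of $m/\varepsilon$ letters per
user suffice for every $N$. This order is necessary for a guarantee that
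is uniform in $N$.

Two quantitative questions remain. We have not determined the best
constant in Theorem~\ref{T:LOSS}, and our value of $\kappa$ is very small.
Nor have we determined how the worst-case loss falls to zero when $N$ is
fixed and $n$ increases to $\sigma_N$.

\end{document}
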